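\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\e{\varepsilon}
\def\ox{\overline{x}}
\def\Var{\mathrm{Var}\,}
\def\dist{\mathrm{dist}}
\def\pf{\noindent{\bf Proof}: \quad}
\def\eop{\hfill$\square$\medskip}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\title{Exact conditions for the strong consistency of the bootstrap, jackknife and infinitesimal jackknife variance estimators for functions of the mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Lipschitz functions of the sample mean, necessary and sufficient conditions are found for the strong consistency of the bootstrap, jackknife and infinitesimal jackknife variance estimators, and for the almost sure equivalence of the last two. If the derivative is H\"older continuous of order $h$ in $L^1$, the three estimators fail on sets of population means of Hausdorff dimension at most $1-h$, $2(1-h)$ and $3(1-h)$. These bounds, capped at $1$, are attained.
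\end{abstract}

\section{Introduction}

Our subject is the almost sure behavior of the bootstrap, jackknife and infinitesimal jackknife estimates $v_{boot}$, $v_{jack}$ and $v_{ijack}$ of the variance of a function $g$ of the sample mean. We assume that $g$ is Lipschitz and has a derivative at the population mean $\mu$, and we determine exactly when each estimate converges almost surely to the asymptotic variance. The population needs a finite variance and, in the case of $v_{ijack}$, a nonzero absolutely continuous part.

The three conditions differ, and they involve the population only through $\mu$. Each estimator therefore has its own set of exceptional means. If $g'$ is H\"older continuous of order $h$ in the $L^1$ sense, the Hausdorff dimensions of these sets obey the sharp bounds
\begin{equation}\label{123}
\dim E_{boot}\le 1-h,\qquad \dim E_{jack}\le 2(1-h),\qquad \dim E_{ijack}\le 3(1-h).
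\end{equation}
Strong consistency at almost every $\mu$ is guaranteed for $v_{jack}$ precisely when $h>1/2$, and for $v_{ijack}$ precisely when $h>2/3$. For $v_{boot}$ it holds for every Lipschitz $g$.

Almost sure convergence matters to a statistician who keeps sampling until the estimated standard error is small. The variance estimate is then read at a time that it has itself selected, and strong consistency is the usual hypothesis for such rules (Glynn and Whitt (1992)).

The classical sufficient condition is continuity of $g'$. It goes back to Miller (1964), and Theorem~2.1 of Shao and Tu (1995) gives the strong consistency of $v_{jack}$ when $g'$ exists near $\mu$ and is continuous at $\mu$. Parr (1985) and Shao (1993) give sufficient conditions of the same kind for general functionals, and Steland and Chang (2017) treat two samples. Shao and Wu (1989) relate the smoothness of a statistic to the number of observations that should be deleted. We know of no earlier characterization of the functions $g$ for which any of the three estimators is strongly consistent.

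Beran (1984) obtained the equivalence of all three estimators from second-order differentiability. Gottlieb (2003) found that H\"older continuity of $g'$ keeps the two jackknives equivalent even where their asymptotic normality is lost. This suggests asking whether their equivalence can also survive the loss of consistency, and whether one can be consistent without the other. For almost sure convergence, the answers turn out to be no and yes.

The factors $1,2,3$ in (\ref{123}) have a simple explanation. The sample mean is at distance $r$ from $\mu$ when $n$ is of order $r^{-2}$. Resampling then moves it by about $r$, and deleting an observation moves it by about $r^2$. The infinitesimal jackknife does not move it at all, but while $n$ doubles it evaluates $g'$ at $r^{-2}$ points of an interval of length $r$. The three methods thus detect irregularities of $g$ of widths $r$, $r^2$ and $r^3$.

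Section~\ref{defs} states the three conditions. Section~\ref{JB} treats $v_{jack}$ and $v_{boot}$, Section~\ref{IJ} treats $v_{ijack}$ and the question of equivalence, and Section~\ref{exc} measures the exceptional sets.

\section{Background and definitions}\label{defs}

Let $x_1,x_2,\ldots$ be iid with law $p$, mean $\mu$ and variance $\tau^2\in(0,\infty)$. Let $g:\RR\to\RR$ have Lipschitz constant $L$. Until Section~\ref{exc} we assume that $a=g'(\mu)$ exists, so that $n^{1/2}(g(\ox_n)-g(\mu))$ is asymptotically normal with variance $\sigma^2=a^2\tau^2$. Write $\ox_{ni}$ for the sample mean with $x_i$ omitted and $\ox_n^*$ for the mean of a bootstrap sample. The estimators of $\sigma^2$ are
\begin{align*}
v_{boot}&=n\,\Var\big(g(\ox_n^*)\mid x_1,\ldots,x_n\big),\\
v_{jack}&=(n-1)\sum_{i=1}^n\Big(g(\ox_{ni})-\frac1n\sum_{j=1}^n g(\ox_{nj})\Big)^2,\\
v_{ijack}&=g'(\ox_n)^2\,\frac1n\sum_{i=1}^n(x_i-\ox_n)^2 .
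\end{align*}
The last is due to Jaeckel (1972). We put $g'=0$ where the derivative does not exist. An estimator is called {\it consistent} if it tends to $\sigma^2$ almost surely. By the Hewitt--Savage law, an inconsistent one tends to $\sigma^2$ with probability zero.

Let $D_tg(x)=(g(x+t)-g(x))/t$, and for $\e>0$ and $k\ge1$ let
\[
\rho_k(\e)=\inf\big\{|x-\mu|:\ |D_{2^{-k}}g(x)-a|\ge\e\big\},\qquad \inf\emptyset=\infty .
\]
This is the distance from $\mu$ to the nearest chord of length $2^{-k}$ whose slope is wrong by $\e$. Differentiability at $\mu$ implies
\begin{equation}\label{diff}
2^k\rho_k(\e)\longrightarrow\infty .
\end{equation}
Our three conditions are
\begin{align}
&\sum_k\exp\big(-c\,4^k\rho_k(\e)^2\big)<\infty&&\text{for all }c,\e>0,\tag{B}\\
&\sum_k\exp\big(-c\,2^k\rho_k(\e)^2\big)<\infty&&\text{for all }c,\e>0,\tag{J}\\
&\int_{\{x:\ |g'(x)^2-a^2|\ge\e\}}\frac{dx}{|x-\mu|^3}<\infty&&\text{for all }\e>0.\tag{I}
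\end{align}
The first two resemble the Kolmogorov--Erd\H{o}s test for upper functions of a random walk, and the third resembles Wiener's test.

In the lemmas and proofs up to the end of Section~\ref{IJ} we take $\mu=0$ and $\tau=1$. This amounts to replacing $x_i$ by $(x_i-\mu)/\tau$ and $g$ by $g(\mu+\tau\,\cdot)/\tau$, after which the chords that define $\rho_k$ have length $\delta_k=2^{-k}/\tau$. We write $S_n=n\ox_n$ and $\F_n=\sigma(x_1,\ldots,x_n)$. The Lebesgue measure of $A$ is $|A|$, and $\varphi$ is the standard normal density. Unspecified constants $c,C>0$ may change from line to line.

Two classical estimates will be needed. First, truncate the summands of $S_N$ at $\pm\sqrt N$ and apply the Berry--Esseen theorem, as in Friedman, Katz and Koopmans (1966). The truncated sum, divided by $\sqrt N$, has mean $o(1)$ and variance $1+o(1)$. Hence, for large $N$, all $b\ge1$ and all intervals $J\subset[-b,b]$,
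\begin{equation}\label{BE}
\PP\big(|S_N|>b\sqrt N\big)\le 2e^{-b^2/4}+e_N,\qquad
\PP\big(S_N/\sqrt N\in J\big)\ge\tfrac13|J|e^{-b^2}-e_N,
\end{equation}
where
\[
e_N=CN\,\PP\big(|x_1|>\sqrt N\big)+CN^{-1/2}\,\EE\big[|x_1|^3;|x_1|\le\sqrt N\big].
\]
Summing under the expectation shows that $\sum_ke_{N_k}<\infty$ whenever $N_{k+1}\ge2N_k$.

Second, we use the local limit theorem. If $p$ is not carried by any set $b+d\ZZ$, then for each $\eta>0$
\[
\sqrt j\,\PP(|S_j-y|<\eta)-2\eta\,\varphi(y/\sqrt j)\longrightarrow0
\]
uniformly in $y$ (Stone (1965)). If $p$ is carried by $b+d\ZZ$ with $d$ maximal, then $\sqrt j\,\PP(S_j=y)-d\,\varphi(y/\sqrt j)\to0$ uniformly in $y\in jb+d\ZZ$ (Petrov (1975), Chapter VII).

Inconsistency will always be derived from the following form of the Borel--Cantelli lemma.

\begin{lemma}\label{BC}
Let $m_1<m_2<\cdots$, and let $E_k$ be an event determined by the $S_n$ with $m_k<n\le m_{k+1}$. Suppose that $\PP(E_k\mid\F_{m_k})\ge w_k$ on $\{|S_{m_k}|\le2\sqrt{m_k}\}$, where the constants $w_k\ge0$ have infinite sum. Then almost surely infinitely many $E_k$ occur.
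\end{lemma}

\pf The events $A_k=\{|S_{m_k}|\le2\sqrt{m_k}\}$ have probability at least $3/4$. If $\sum w_k1_{A_k}$ were almost surely finite, it would be bounded on an event $F$ of probability at least $1/2$, and then $\sum w_k/4\le\sum w_k\PP(A_k\cap F)<\infty$. So $\sum\PP(E_k\mid\F_{m_k})$ diverges with positive probability. L\'evy's conditional Borel--Cantelli lemma and the Hewitt--Savage law finish the proof. \eop

\section{The jackknife and the bootstrap}\label{JB}

Given a random variable $Y$ with mean $0$ and variance $1$, define
\[
V_g(x,t)=t^{-2}\,\Var g(x+tY),\qquad t>0 .
\]
Standard deviation is a seminorm, so $V_g\le L^2$ and
\begin{equation}\label{cont}
|V_g(x,t)-V_g(x',t')|\le 4L^2\big(|x-x'|+|t-t'|\big)/t .
\end{equation}
For the jackknife take $\kappa=1$ and let $Y$ have the law of $-x_1$. For the bootstrap take $\kappa=2$ and let $Y$ be standard normal. With $t_n=n^{-1/\kappa}$, either estimator $v$ satisfies
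\begin{equation}\label{surr}
v-V_g(\ox_n,t_n)\longrightarrow0\qquad\text{almost surely.}
\end{equation}
Indeed, $v_{jack}$ equals $\frac n{n-1}V_g(\ox_n,\frac1{n-1})$ with $Y$ replaced by a variable $Y_n$ drawn uniformly from the numbers $\ox_n-x_i$. Likewise $v_{boot}$ equals $V_g(\ox_n,n^{-1/2})$ with $Y$ replaced by $Y_n=\sqrt n(\ox_n^*-\ox_n)$. For almost every data sequence, $Y_n$ tends to $Y$ in law and its second moment tends to $1$, by the strong law in the first case and by Bickel and Freedman (1981) in the second. The variables can therefore be coupled so that $\|Y_n-Y\|_2\to0$. The replacement changes $V_g^{1/2}$ by at most $L\|Y_n-Y\|_2$, and (\ref{surr}) follows.

The difficulty in proving a necessary condition is that a nonlinear function can produce the right variance by accident. If $Y$ is uniform, for instance, a suitable periodic $g$ makes $V_g(\cdot,1)$ a positive constant. The next lemma shows that such an accident cannot persist through all large scales. Its proof uses the zero-bias identity of Goldstein and Reinert (1997).

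\begin{lemma}\label{rigid}
If $G$ is Lipschitz and $V_G(x,t)=a^2$ for all $x\in\RR$ and all $t\ge t_0$, then $G$ is affine with slope $\pm a$.
\end{lemma}

\pf Let $y_1<y_2$ be points of the support of $Y$. If $a=0$, every number $t(y_2-y_1)$ with $t\ge t_0$ is a period of $G$, so $G$ is constant. We may therefore suppose that $a>0$.

Let $\widetilde G$ be a locally uniform limit of functions $(G(z_j+R_j\,\cdot)-G(z_j))/R_j$ with $R_j\to\infty$. By dominated convergence, $V_{\widetilde G}(x,t)=a^2$ for all $x$ and all $t>0$. Letting $t\to0$ gives $|\widetilde G'|=a$ almost everywhere, so $\widetilde G$ has Lipschitz constant $a$. If $Y'$ is an independent copy of $Y$, the nonnegative variable
\[
a^2t^2(Y-Y')^2-\big(\widetilde G(x+tY)-\widetilde G(x+tY')\big)^2
\]
has mean zero. Hence $\widetilde G$ is affine with slope $\pm a$ on every interval $[x+ty_1,x+ty_2]$, and so on $\RR$.

By the Arzel\`a--Ascoli theorem it follows that $|D_RG|\to a$ uniformly as $R\to\infty$. By continuity, $D_RG(x)$ has one sign for all $x$ and all large $R$, and we may replace $G$ by $-G$ to make it positive. The function $H(x)=ax-G(x)$ then satisfies
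\[
\omega(R):=\sup_{|x-y|\le R}|H(x)-H(y)|=o(R),\qquad R\to\infty .
\]

Let $Y^*$ have the probability density $\zeta(y)=\EE[Y;Y>y]$, which is bounded below on a neighborhood of $0$. Fubini's theorem gives $\EE[YH(x+tY)]=t\,\EE H'(x+tY^*)$. Expanding the variance in the hypothesis, we obtain
\[
w_t(x):=\EE H'(x+tY^*)=V_H(x,t)/(2a)\ \ge\ 0,\qquad t\ge t_0 .
\]
Let $t,R\ge t_0$. Since $\omega(R|Y|)\le(1+|Y|)\omega(R)$, we have $w_R\le C\omega(R)^2/R^2$. Convolutions commute, so
\[
\EE w_t(x+RY^*)=\EE w_R(x+tY^*)\le C\omega(R)^2/R^2 .
\]
The lower bound on $\zeta$ and the sign of $w_t$ now give, for all $x$ and $0\le r\le R$,
\begin{equation}\label{energy}
0\le\int_x^{x+r}w_t\le C\omega(R)^2/R .
\end{equation}
This integral equals $\EE[H(x+r+tY^*)-H(x+tY^*)]$. Comparing it with $H(x+r)-H(x)$ yields
\[
\omega(R)\le C\omega(R)^2/R+2\,\EE\min\{\omega(t|Y^*|),\omega(R)\}.
\]
If $\omega$ were unbounded, both terms on the right would be $o(\omega(R))$, the second by dominated convergence. So $\omega$ is bounded. Letting $R\to\infty$ in (\ref{energy}) shows that the continuous function $w_t$ vanishes for each $t\ge t_0$. By the case $a=0$, $H$ is constant. \eop

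We must also know when the sample mean finds a target of width $1/n$.

\begin{lemma}\label{hit}
Let $N_k$ be positive integers and $z_k$ real numbers such that $N_{k+1}\ge8N_k$, $N_k|z_k|\to\infty$ and $\sum\exp(-26N_kz_k^2)=\infty$. Let $0<\eta\le1$. Almost surely, for infinitely many $k$ there is an $n\in[N_k,(1+\eta)N_k]$ with $|\ox_n-z_k|<\eta/n$.
\end{lemma}

\pf The terms with $N_kz_k^2>k$ have a finite sum. Discard them, so that $z_k\to0$. Suppress the index $k$, which is taken large, and put
\[
m=\lfloor N/2\rfloor,\qquad B=\max\{1,\sqrt N|z|\},\qquad M=\lfloor\eta N/B^2\rfloor .
\]
Then $Mz^2\le1$. Also $M|z|\to\infty$, because $N|z|/B^2=\min\{N|z|,1/|z|\}$.

Suppose $|S_m|\le2\sqrt m$. The event $|S_N-Nz|\le\sqrt M$ asks $(S_N-S_m)/\sqrt{N-m}$ to fall in a subinterval of $[-5B,5B]$ of length at least $\sqrt\eta/B$. By (\ref{BE}), its probability given $\F_m$ is at least $c\exp(-26Nz^2)-e_{N-m}$. In view of Lemma~\ref{BC} and the Markov property at time $N$, it remains to prove that
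\[
Z=\#\{j\in(M/2,M]:\ |u+S_j-jz|<\eta\}
\]
is positive with probability at least $c$, uniformly in $|u|\le\sqrt M$.

We have $|jz-u|\le2\sqrt M$. By the local limit theorem each $j$ contributes at least $c/\sqrt M$ to $\EE Z$, provided in the lattice case that $\dist(u+j(b-z),d\ZZ)<\eta$. This proviso holds for a proportion of the $j$ that is bounded below. To see this, note that for each integer $q\ne0$
\[
M\,\dist\big(q(b-z)/d,\ZZ\big)\longrightarrow\infty ,
\]
because $M|z|\to\infty$ if $qb/d\in\ZZ$, and because $z\to0$ otherwise. The geometric sums in Weyl's criterion are thus $o(M)$, and the points $u+j(b-z)$ become equidistributed modulo $d$, uniformly in $u$.

Hence $\EE Z\ge c\sqrt M$. The local limit theorem also gives $\sup_y\PP(|S_j-y|<\eta)\le C/\sqrt j$, so the Markov property yields $\EE Z^2\le C\sqrt M\,\EE Z$. Therefore $\PP(Z>0)\ge(\EE Z)^2/\EE Z^2\ge c$. \eop

\begin{proposition}\label{main}
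For every population with mean $\mu$ and finite positive variance, $v_{jack}$ is consistent if and only if {\rm(J)} holds, and $v_{boot}$ is consistent if and only if {\rm(B)} holds.
\end{proposition}

\pf In both cases the condition says that
\begin{equation}\label{series}
\sum_k\exp\big(-c\,\rho_k(\e)^2\delta_k^{-\kappa}\big)<\infty\qquad\text{for all }c,\e>0 .
\end{equation}

Assume (\ref{series}). Fix $\e\in(0,1)$, write $\rho_k=\rho_k(\e)$, and let $N_k$ be the power of $2$ in $[\delta_k^{-\kappa},2\delta_k^{-\kappa})$. For $\theta>0$ and large $k$, Ottaviani's inequality and (\ref{BE}) give
\[
\PP\Big(\max_{n\le N_k}|S_n|>2\theta\rho_kN_k\Big)\le4\exp(-\theta^2\rho_k^2N_k/4)+2e_{N_k}.
\]
This is summable, so $\max_{n\le N_k}|S_n|=o(\rho_kN_k)$ almost surely.

Choose $k=k(n)$ with $\delta_k\le\e t_n<2\delta_k$. Then $\e^2N_k/8\le n\le N_k$, so $\ox_n=o(\rho_k)$. Also $t_n=o(\rho_k)$ by (\ref{diff}). For each real $y$, the segment from $\ox_n$ to $\ox_n+t_ny$ therefore lies in $(-\rho_k,\rho_k)$ when $n$ is large. Cutting it into pieces of length $\delta_k$ and a remainder gives
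\[
\Big|\frac{g(\ox_n+t_ny)-g(\ox_n)}{t_n}-ay\Big|\le\e|y|+2L\e .
\]
Let $\e\to0$ along a sequence. Almost surely the quotient tends to $ay$ for every $y$, and it is bounded by $L|y|$. Hence $V_g(\ox_n,t_n)\to a^2$, and (\ref{surr}) gives consistency.

Conversely, suppose that the series diverges for some $c$ and $\e$. Decreasing $\e$ preserves divergence, so we may take $\e\ne2|a|$. Put $\Lambda=\max\{1,52/c\}$. We claim that there is a $K$ with the following property: whenever $|D_\delta g(y)-a|=\e$, there are $z$ and $s$ with
\begin{equation}\label{detect}
|z-y|\le K\delta,\qquad\Lambda\delta\le s\le K\delta,\qquad|V_g(z,s)-a^2|\ge1/K .
\end{equation}
Otherwise take a counterexample $(y,\delta)$ for each integer $K$. A subsequence of the functions $(g(y+\delta\,\cdot)-g(y))/\delta$ converges locally uniformly to a Lipschitz $G$ with $|D_1G(0)-a|=\e$ and with $V_G(x,t)=a^2$ for all $x$ and all $t\ge\Lambda$. By Lemma~\ref{rigid}, $\e$ is $0$ or $2|a|$, a contradiction.

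For large $k$ with $\rho_k<\infty$, continuity provides a point $y_k=\pm\rho_k$ at which $|D_{\delta_k}g(y_k)-a|=\e$. Take $z_k,s_k$ from (\ref{detect}) and now put $N_k=\lceil s_k^{-\kappa}\rceil$. By (\ref{diff}), $|z_k|\sim\rho_k$ and $N_k|z_k|\to\infty$. The choice of $\Lambda$ gives $26N_kz_k^2\le c\rho_k^2\delta_k^{-\kappa}$ for large $k$.

The ratio $N_k/2^{\kappa k}$ is bounded above and below, so Lemma~\ref{hit} applies along a suitable residue class of $k$. At the times $n$ which it provides, $|\ox_n-z_k|\le\eta s_k$ and, for large $k$, $|t_n-s_k|\le2\eta s_k$. If $12L^2\eta\le1/(2K)$, then (\ref{cont}) and (\ref{detect}) give $|V_g(\ox_n,t_n)-a^2|\ge1/(2K)$ at these times. By (\ref{surr}) the estimator is inconsistent. \eop

Lattice populations are allowed in Proposition~\ref{main}. It therefore also settles the case of an L-statistic with bounded weight function $\ell$ and zero-one data, since that statistic is $g(\ox_n)$ with $g(x)=\int_{1-x}^1\ell$.

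\section{The infinitesimal jackknife}\label{IJ}

Throughout this section $p$ is {\it nonsingular}: its absolutely continuous part is not zero. The law $p^{*n}$ of $S_n$ then satisfies two bounds. For every $n$,
\begin{equation}\label{up}
p^{*n}(A)\le Cn^{-1/2}|A|+Ce^{-cn},
\end{equation}
and for each $R$ and all large $n$,
\begin{equation}\label{low}
p^{*n}(A)\ge c_R\,n^{-1/2}|A|\qquad\text{if }A\subset[-R\sqrt n,R\sqrt n].
\end{equation}

For (\ref{up}), write $p$ as a mixture in which a law $p_1$ with bounded density has weight $\theta>0$. The density of $p_1^{*j}$ is at most $C/\sqrt j$, by the local limit theorem for bounded densities (Petrov (1975), Chapter VII). The chance that fewer than $\theta n/2$ summands come from $p_1$ is exponentially small.

For (\ref{low}), we use the theorem of Prokhorov (1952) that $S_n/\sqrt n$ tends to the standard normal law in total variation. Split $S_n/\sqrt n$ into two halves, and let $\psi$ be the normal density with mean $0$ and variance $1/2$. The law of each half dominates a function between $0$ and $\psi$ which tends to $\psi$ in $L^1$. The convolution of these two functions tends uniformly to $\varphi$.

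\begin{lemma}\label{thin}
For $0<\eta\le1$ there is a $c>0$ such that, for all large $N$ and all Borel sets $A\subset[-N^{-1/2},N^{-1/2}]$,
\[
\PP\big(\ox_n\in A\text{ for some }n\in(N,(1+\eta)N]\ \big|\ \F_N\big)\ge c\min\{1,N^{3/2}|A|\}
\]
on the event $|S_N|\le2\sqrt N$.
\end{lemma}

\pf Work conditionally on $\F_N$, and let $Z$ count the $n\in((1+\eta/2)N,(1+\eta)N]$ with $S_n\in nA$. The set $nA-S_N$ lies in $[-4\sqrt N,4\sqrt N]$, so (\ref{low}) gives $\EE Z\ge cN^{3/2}|A|$. By (\ref{up}) and the Markov property, $\EE Z^2\le C(1+N^{3/2}|A|)\,\EE Z$. Now use $\PP(Z>0)\ge(\EE Z)^2/\EE Z^2$. \eop

\begin{proposition}\label{wiener}
Let $p$ be nonsingular. For a Borel set $A$, the probability that $\ox_n\in A$ infinitely often is $0$ or $1$ according as $\int_A|x-\mu|^{-3}dx$ is finite or infinite. Consequently $v_{ijack}$ is consistent if and only if {\rm(I)} holds.
\end{proposition}

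\pf If the integral diverges, the sets $A_k=A\cap\{2^{-k-1}<|x|\le2^{-k}\}$ satisfy $\sum_{k\ge1}\min\{1,8^k|A_k|\}=\infty$. Apply Lemma~\ref{thin} to $A_k$ with $N=4^k$, and then Lemma~\ref{BC}.

Suppose that the integral converges. Since the variance is finite, the event $T_n=\{\max_{i\le n}|x_i|\le\sqrt n\}$ almost surely occurs for all large $n$. Split $S_n$ into sums of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ terms. Let $S'$ be either sum, and $T'$ the event that its terms are at most $\sqrt n$ in modulus. The inequality $e^u1_{\{|u|\le1\}}\le1+u+u^2$ gives $\EE[e^{\pm S'/\sqrt n};T']\le e$. Hence
\[
\PP(|S'|\ge y,\ T')\le2e^{1-y/\sqrt n}.
\]
One of the two sums has modulus at least $|S_n|/2$. For each of the two possibilities, condition on that sum and apply (\ref{up}) to the other. This gives
\[
\PP(\ox_n\in A,\ T_n)\le C\sqrt n\int_Ae^{-\sqrt n|x|/2}dx+Ce^{-cn}.
\]
These probabilities are summable, because $\sum_n\sqrt n\,e^{-\sqrt n|x|/2}\le C|x|^{-3}$.

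The last assertion follows since $v_{ijack}-g'(\ox_n)^2\to0$ almost surely. \eop

The kernel $|x-\mu|^{-3}$ agrees with the theorem of Heyde (1975) that $\sum_n\PP(|\ox_n-\mu|>r)\sim\tau^2/r^2$ as $r\to0$. The test fails for discrete populations, whose sample means stay in a countable set.

We can now decide when the two jackknives are equivalent.

\begin{proposition}\label{equiv}
Let $p$ be nonsingular. Then $v_{jack}-v_{ijack}\to0$ almost surely if and only if both estimators are consistent, that is, if and only if {\rm(J)} and {\rm(I)} hold.
\end{proposition}

\pf Only one direction needs proof. Put $f=(g')^2$ and $W_n(x)=V_g(x,1/n)$, with the jackknife's $Y$. By (\ref{surr}), equivalence means that
\begin{equation}\label{eq}
W_n(\ox_n)-f(\ox_n)\longrightarrow0\qquad\text{almost surely.}
\end{equation}
Fix $\e>0$, and choose $0<\eta\le1/4$ with $8L^2\eta\le\e$. Let
\[
A_N=\{x:\ |x|\le N^{-1/2},\ |W_N(x)-f(x)|>\e\}.
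\]
Then $|A_N|\le N^{-3/2}$ for all large $N$. Otherwise Lemmas~\ref{thin} and~\ref{BC}, applied along a sparse sequence of exceptions, would give infinitely many $N$ with $\ox_n\in A_N$ for some $n\in(N,(1+\eta)N]$. For such $n$ we have $|W_n-W_N|\le\e/2$ by (\ref{cont}), contrary to (\ref{eq}).

Let $n_1=\lceil n^{0.7}\rceil$ and $|x|\le n^{-1/2}$. Since $|A_n\cup A_{n_1}|=o(1/n)$, there is a point of $[-n^{-1/2},n^{-1/2}]$ within $o(1/n)$ of $x$ that lies in neither set. By (\ref{cont}),
\[
|W_n(x)-W_{n_1}(x)|\le2\e+o(1)
\]
uniformly in such $x$. The same argument compares $W_{n_1}$ with $W_{n_2}$, where $n_2=\lceil n_1^{0.7}\rceil\sim n^{0.49}$. But $n_2x\to0$ uniformly, so $W_{n_2}(x)=W_{n_2}(0)+o(1)=a^2+o(1)$ by (\ref{cont}) and differentiability at $0$.

Thus $|W_n-a^2|\le5\e$ on $[-n^{-1/2},n^{-1/2}]$ for large $n$. The set $F=\{|f-a^2|>6\e\}$ meets this interval only within $A_n$, and therefore
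\begin{equation}\label{cube}
|F\cap[-r,r]|=O(r^3),\qquad r\to0 .
\end{equation}

By (\ref{low}), fix $j$ such that $p^{*j}$ dominates a positive multiple of Lebesgue measure on $[-1,1]$. Let $H_n$ be the event that $|\ox_n|\le n^{-2/5}$ and $|W_n(\ox_n)-a^2|>8\e$. On $H_n$, for large $n$, the law of $\ox_{n+j}$ given $\F_n$ dominates $cn$ times Lebesgue measure on $[\ox_n-\eta/n,\ox_n+\eta/n]$. By (\ref{cube}), the part of this interval in $F$ has measure $O(n^{-6/5})$. So $\ox_{n+j}$ falls in the interval and outside $F$ with conditional probability at least $c\eta$. When it does, (\ref{cont}) gives
\[
|W_{n+j}(\ox_{n+j})-f(\ox_{n+j})|>\e .
\]
By (\ref{eq}) and the conditional Borel--Cantelli lemma, applied to each residue class of $n$ modulo $j$, only finitely many $H_n$ occur. The law of the iterated logarithm gives $|\ox_n|\le n^{-2/5}$ eventually, so $\limsup|W_n(\ox_n)-a^2|\le8\e$ almost surely. Hence $v_{jack}$ is consistent, and so is $v_{ijack}$. \eop

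Clearly (J) implies (B). If $g$ is monotone, (I) implies (J). Indeed, the set where $|g'-a|\ge\e/2$ then has measure $O(r^3)$ within distance $r$ of $\mu$, and it fills a fixed fraction of any chord whose slope is wrong by $\e$. Hence $\rho_k(\e)\ge c\,2^{-k/3}$ for large $k$.

Neither implication can be reversed. Take $\mu=0$, $\beta>0$ and
\[
g(x)=(2+2\beta)x+|x|^{1+\beta}\sin\big(|x|^{-\beta}\big).
\]
This function is increasing, Lipschitz and everywhere differentiable. Near $0$ its derivative oscillates with amplitude about $\beta$ and wavelength of order $|x|^{1+\beta}$. Thus (I) fails, and $\rho_k(\e)$ is of exact order $2^{-k/(1+\beta)}$ for small $\e$. So $v_{boot}$ is consistent for every $\beta$, $v_{jack}$ exactly when $\beta>1$, and $v_{ijack}$ for no $\beta$.

\section{Exceptional means}\label{exc}

We now fix $g$ and let $\mu$ vary. Let $E_{boot}$ be the set of $\mu$ at which $g$ is not differentiable or (B) fails. Define $E_{jack}$ and $E_{ijack}$ in the same way from (J) and (I).

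There is an analogy with the boundary behavior of harmonic functions. By the law of the iterated logarithm, even the bootstrap's points $(\ox_n,n^{-1/2})$ leave every cone with vertex $(\mu,0)$. Bounded harmonic functions can lack tangential limits almost everywhere (Littlewood (1927)), although fractional smoothness restores such limits (Nagel, Rudin and Shapiro (1982)). That trade between smoothness and tangency is the model for Proposition~\ref{dim}. The bootstrap, however, needs no extra smoothness.

\begin{proposition}\label{ae}
For every Lipschitz $g$, the set $E_{boot}$ has Lebesgue measure zero.
\end{proposition}

\pf Condition (B) depends only on $g$ near $\mu$, so we may suppose that $g$ has compact support. Fix $c>0$ and put
\[
\Psi(\mu)=\sum_k\int\big|D_{2^{-k}}g(\mu+2^{-k}z)-D_{2^{-k}}g(\mu)\big|^2e^{-cz^2}dz .
\]
As a function of $\mu$, the difference is obtained from $g'$ by a Fourier multiplier of modulus at most $\min\{2^{-k}|z\xi|,\,2^{k+2}/|\xi|\}$. The squares of these bounds sum over $k$ to at most $C(1+z^2)$. By Plancherel's theorem $\int\Psi\le C\|g'\|_2^2$, so $\Psi$ is finite almost everywhere.

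Let $g'(\mu)$ exist, and let $k$ be large with $\rho_k(\e)<\infty$. The function $z\mapsto D_{2^{-k}}g(\mu+2^{-k}z)$ has Lipschitz constant $2L$. It is within $\e/4$ of $g'(\mu)$ at $0$, and it differs from $g'(\mu)$ by $\e$ at one of the points $\pm2^k\rho_k(\e)$. Integrate over the interval of length $\e/(8L)$ that runs from that point toward $0$. The $k$th term of $\Psi(\mu)$ is then seen to be at least
\[
\frac{\e^3}{32L}\exp\big(-c\,4^k\rho_k(\e)^2\big).
\]
Taking $c=1,1/2,1/3,\ldots$ proves (B) almost everywhere. \eop

For the jackknives we impose the $L^1$ H\"older condition
\begin{equation}\label{holder}
\int|g'(x+t)-g'(x)|\,dx\le C|t|^h\qquad\text{for all }t .
\end{equation}

\begin{proposition}\label{dim}
Let $0<h<1$. Every Lipschitz $g$ that satisfies (\ref{holder}) obeys the bounds (\ref{123}). There is an increasing Lipschitz $g$ satisfying (\ref{holder}) for which the three dimensions are
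\[
1-h,\qquad\min\{1,2(1-h)\},\qquad\min\{1,3(1-h)\},
\]
even if only points of differentiability are counted. For this $g$, almost every point of $[0,1]$ belongs to $E_{jack}$ if $h\le1/2$, and to $E_{ijack}$ if $h\le2/3$.
\end{proposition}

\pf We begin with the upper bounds. For a half-open dyadic interval $I$ of length $2^{-k}$, $k\ge1$, let $I^*$ be the union of $I$ and its two neighbors. Call $I$ {\it rough} if
\[
\int_{I^*}\int_{I^*}|g'(x)-g'(y)|\,dx\,dy>k^{-2}|I|^2 .
\]
By (\ref{holder}) these integrals sum to at most $C2^{-k(1+h)}$ at level $k$. Hence at most $Ck^22^{k(1-h)}$ intervals of that level are rough. For $\lambda>1$ put
\[
\Phi_\lambda(\mu)=\sum_{I\text{ rough}}\min\big\{1,\ |I|\,\dist(\mu,I)^{-\lambda}\big\}.
\]
Suppose a measure $\nu$ gives mass at most $r^\beta$ to every interval of length $r$, where $0<\beta\le1$. Splitting the line at distances $2^i|I|^{1/\lambda}$ from $I$ shows that the term for $I$ has $\nu$-integral at most $C|I|^{\beta/\lambda}$. So $\int\Phi_\lambda\,d\nu<\infty$ if $\beta>\lambda(1-h)$. By Frostman's lemma (Mattila (1995), Theorem 8.8), every Borel set of dimension greater than $\beta$ carries such a $\nu\ne0$. Therefore
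\begin{equation}\label{frost}
\dim\{\Phi_\lambda=\infty\}\le\lambda(1-h).
\end{equation}

Let $\Phi_\lambda(\mu)<\infty$. For all $k$ beyond some $k_0$, no rough interval of level $k$ comes within $2^{-k/\lambda}$ of $\mu$. Let $I_k(x)$ be the interval of level $k$ containing $x$. If $I_k(x)$ is not rough, the mean of $g'$ over it is within $2k^{-2}$ of the mean over any subinterval of $I_k(x)^*$ of length at least $2^{-k-1}$. The means over $I_k(\mu)$ thus converge to a limit $a$.

Now let $k\ge j>k_0$ and $|x-\mu|\le2^{-j}$. Passing from $I_j(\mu)$ to $I_j(x)$, down to $I_k(x)$, and then to $[x,x+2^{-k}]$, we find that
\begin{equation}\label{chain}
|D_{2^{-k}}g(x)-a|\le C/j\qquad\text{if none of }I_j(x),\ldots,I_k(x)\text{ is rough.}
\end{equation}
None of them is rough when $|x-\mu|\le2^{-k/\lambda}$. Hence $D_{2^{-k}}g\to a$ uniformly on this range of $x$. Since $2^{-k}=o(2^{-k/\lambda})$, cutting a segment from $\mu$ into such chords shows that $g'(\mu)=a$. Moreover $\rho_k(\e)\ge2^{-k/\lambda}$ for large $k$. This gives (B), and it gives (J) if $\lambda>2$.

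If $\lambda=3$, fix a large $j$ and let $k\to\infty$ in (\ref{chain}). Almost every $x$ within $2^{-j}$ of $\mu$ at which $|g'(x)^2-a^2|\ge\e$ lies in a rough interval of level at least $j$. These points contribute at most $\Phi_3(\mu)$ to the integral in (I), so (I) holds. The bounds (\ref{123}) follow from (\ref{frost}) with $\lambda\downarrow1$, $\lambda\downarrow2$ and $\lambda=3$.

For the example, put $m_j=2^{j!}$ and $\ell_j=m_j^{-1/(1-h)}$, and let
\[
B_j=\bigcup_{0\le i<m_j}[\,i/m_j,\ i/m_j+\ell_j\,].
\]
Since $|B_j|=\ell_j^h$ is summable, the number $\chi(y)$ of sets $B_j$ containing $y$ is finite almost everywhere. Define
\[
g(x)=\int_0^x\big(2+(-1)^{\chi(y)}\big)\,dy .
\]
The integral in (\ref{holder}) is at most $4\sum_j\ell_j^{h-1}\min\{|t|,\ell_j\}\le C|t|^h$, as required.

Let $d_j=\dist(\mu,m_j^{-1}\ZZ)$. Call $\mu\in(0,1)$ {\it admissible} if $d_j/\ell_j\to\infty$ and $\mu$ is not a boundary point of any $B_j$. Almost every $\mu$ is admissible, since $\{d_j\le j\ell_j\}$ has measure at most $2j\ell_j^h$ in $(0,1)$.

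Fix an admissible $\mu$, and choose $j_0$ with $d_j\ge2\ell_j$ for $j>j_0$. The indicators of $B_1,\ldots,B_{j_0}$ are constant near $\mu$, and $\dist(\mu,B_j)\ge d_j/2\ge\ell_j$ for $j>j_0$. Let $i=i(r)$ be the least $j>j_0$ with $d_j\le2r$. Then $i\to\infty$ as $r\to0$, and
\[
\frac1r\sum_{j>j_0}\big|B_j\cap[\mu-r,\mu+r]\big|\le\sum_{j\ge i}\frac{(2rm_j+2)\ell_j}r\le C\ell_i^h+\frac{8\ell_i}{d_i}\longrightarrow0 .
\]
So $g'(\mu)$ exists and equals $1$ or $3$.

For large $j$, let $U_j$ be a component of $B_j$ whose left endpoint is at distance $d_j$ from $\mu$. It misses $B_i$ for $j_0<i<j$, because $2/m_j<\ell_{j-1}$. The sets $B_i$ with $i>j$ cover a fraction $o(1)$ of it. Almost everywhere on the rest of $U_j$ we have $g'=4-g'(\mu)$. Consequently $\rho_k(1)\le d_j$ when $\ell_j/2<2^{-k}\le\ell_j$, and $U_j$ contributes at least $\ell_j/(16d_j^3)$ to the integral in (I) with $\e=1$.

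Let $\lambda=1,2,3$ correspond to (B), (J), (I), and put
\[
r_j=\ell_j\sqrt{\log j},\qquad r_j=\ell_j^{1/2},\qquad r_j=\ell_j^{1/3}
\]
respectively. If $d_j\le2r_j$ for all large $j$, the corresponding condition fails. Indeed, in the first case $4^k\rho_k(1)^2\le16\log j$, so the series diverges for $c=1/16$. In the second, $2^k\rho_k(1)^2\le8$ infinitely often. In the third, every neighborhood of $\mu$ contributes at least $1/128$ to the integral.

If $\lambda(1-h)\ge1$, then $r_j\ge1/m_j\ge d_j$, and the condition fails at every admissible point.

If $\lambda(1-h)<1$, then $m_jr_j\to0$. Starting at a large level, form a Cantor set in $(0,1)$ by keeping at level $j$ those intervals $[i/m_j+r_j,\,i/m_j+2r_j]$ that lie in an interval kept at level $j-1$. Its points satisfy $r_j\le d_j\le2r_j$, so all but countably many are admissible and violate the condition. Each interval of level $j-1$ contains at least $q_j=\lfloor r_{j-1}m_j/2\rfloor\ge2$ intervals of level $j$, separated by gaps of at least $\gamma_j=1/(2m_j)$. By Example~4.6 of Falconer (1990), such a set has dimension at least
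\[
\liminf_j\frac{\log\prod_{i<j}q_i}{-\log(q_j\gamma_j)}=\lim_j\frac{\log m_{j-1}}{-\log r_{j-1}}=\lambda(1-h),
\]
where the product runs over the levels used. This matches the upper bound. \eop

Take, for example, $1/2<h\le2/3$, the function $g$ just constructed, and a normal population. For almost every mean in $[0,1]$ the bootstrap and the jackknife converge almost surely to the asymptotic variance, and the infinitesimal jackknife almost surely does not.

\section*{References}
\begin{list}{}{\leftmargin 2em \itemindent -2em \itemsep 0pt}
\item Beran, R. (1984). Jackknife approximations to bootstrap estimates. {\it Ann. Statist.} 12, 101--118.
\item Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. {\it Ann. Statist.} 9, 1196--1217.
\item Falconer, K. (1990). {\it Fractal Geometry}. Wiley.
\item Friedman, N., Katz, M. and Koopmans, L. H. (1966). Convergence rates for the central limit theorem. {\it Proc. Nat. Acad. Sci. U.S.A.} 56, 1062--1065.
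\item Glynn, P. W. and Whitt, W. (1992). The asymptotic validity of sequential stopping rules for stochastic simulations. {\it Ann. Appl. Probab.} 2, 180--198.
\item Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. {\it Ann. Appl. Probab.} 7, 935--952.
\item Gottlieb, A. D. (2003). Asymptotic equivalence of the jackknife and infinitesimal jackknife variance estimators for some smooth statistics. arXiv:math/0301363.
\item Heyde, C. C. (1975). A supplement to the strong law of large numbers. {\it J. Appl. Probab.} 12, 173--175.
\item Jaeckel, L. A. (1972). The infinitesimal jackknife. Bell Laboratories Memorandum MM 72-1215-11.
\item Littlewood, J. E. (1927). On a theorem of Fatou. {\it J. London Math. Soc.} 2, 172--176.
\item Mattila, P. (1995). {\it Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
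\item Miller, R. G. (1964). A trustworthy jackknife. {\it Ann. Math. Statist.} 35, 1594--1605.
\item Nagel, A., Rudin, W. and Shapiro, J. H. (1982). Tangential boundary behavior of functions in Dirichlet-type spaces. {\it Ann. of Math.} 116, 331--360.
\item Parr, W. C. (1985). Jackknifing differentiable statistical functionals. {\it J. Roy. Statist. Soc. B} 47, 56--66.
\item Petrov, V. V. (1975). {\it Sums of Independent Random Variables}. Springer.
\item Prokhorov, Yu. V. (1952). A local theorem for densities. {\it Dokl. Akad. Nauk SSSR} 83, 797--800.
\item Shao, J. (1993). Differentiability of statistical functionals and consistency of the jackknife. {\it Ann. Statist.} 21, 61--75.
\item Shao, J. and Tu, D. (1995). {\it The Jackknife and Bootstrap}. Springer.
\item Shao, J. and Wu, C. F. J. (1989). A general theory for jackknife variance estimation. {\it Ann. Statist.} 17, 1176--1197.
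\item Steland, A. and Chang, Y.-T. (2017). Jackknife variance estimation for common mean estimators under ordered variances and general two-sample statistics. arXiv:1710.01898.
\item Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. {\it Ann. Math. Statist.} 36, 546--551.
\end{list}

\end{document}
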